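\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hX}{\hat{\mathcal{X}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\title{\LARGE \bf A Short Proof of Probabilistic Recursive Feasibility\\ for Output Feedback Stochastic MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Joa, Bujarbaruah and Borrelli on output feedback stochastic model predictive control with hard input constraints. The plant is linear with Gaussian noise, a Kalman filter supplies the state estimate, and the constraints are tightened by a set that contains the filter correction with probability at least $1-p_f$. The terminal set is robustly invariant and respects the state and input constraints. The theorem says that a feasible problem remains feasible one step later with probability at least $1-p_f$.

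We write the tightened problem exactly as a composition of monotone set maps. The theorem follows by removing the outermost map and inserting a new innermost one. No prediction at the next time step is computed, and no stage of the horizon is treated separately.
\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) obtains each input from a constrained optimization problem, so its guarantees last only while that problem has a solution \cite{mayne2000}. Robust MPC preserves feasibility under bounded disturbances, for instance by tightening the constraints along the horizon \cite{chisci,richards}. Gaussian noise can push the state further than any bounded input can correct, and Stochastic MPC (SMPC) has to accommodate this. In output feedback SMPC, one option is to impose the input constraints only in probability \cite{farina}. Another is to keep them hard and drop or soften the state constraints \cite{hokayem}. Joa, Bujarbaruah and Borrelli \cite{joa} keep hard input constraints together with chance constraints on the state. Their Theorem~1 bounds the probability of losing feasibility in one step by a chosen level $p_f$.

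Results of this kind are usually proved by shifting a solution. In \cite{chisci,richards,parsi,joa}, the old plan is shifted, corrected for the disturbance and extended, and the new plan is then checked against the constraints. The proof in \cite{joa} takes the interior stages from \cite[Lemma~7]{chisci} and gives three more arguments, for the last input, the last state and the terminal set. Other proofs shift a tube \cite{langson,steffen} or a feedback policy \cite{goulart}, or use the maximal invariant set of a lifted system \cite{kouvaritakis}. For min-max control over unrestricted policies there is a shorter, classical argument, based on monotonicity of the robust one-step set \cite{bertsekas,mayne2000,kerrigan}. That argument concerns a different feasible set, which can be strictly larger than that of the tightened problem.

This paper shows that monotonicity also proves the theorem of \cite{joa}, once the one-step set is taken with a \emph{fixed} input offset. The contributions are the following:
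\begin{itemize}
\item An exact description of the tightened constraints as a composition of $N$ one-step maps (Lemma~\ref{lem:comp}).
\item A proof of \cite[Theorem~1]{joa} from this description and one set inclusion (Theorem~\ref{thm:main}). It uses the same terminal conditions as the original proof, stated in \eqref{eq:terminal}.
\end{itemize}
The offset parametrization, and the idea of shifting the offsets and appending zero, appear in \cite{chisci}. The monotonicity principle is the classical one just cited. What we add is the identity that joins the two. The standard filtering facts we need are proved in the Appendix, so no result of \cite{joa} or \cite{chisci} is assumed.

\textit{Notation:} We write $\oplus$ for the Minkowski sum, $x+\cS$ for a translate of $\cS$, and $\cS\ominus\cD=\{x: x+\cD\subseteq\cS\}$. The definition of $\ominus$ in \cite{joa} also asks that $x\in\cS$. This changes nothing, because the sets subtracted there contain the origin. Juxtaposed maps are composed, and an empty composition is the identity. We abbreviate $(y_l,\dots,y_m)$ to $y_{l:m}$.

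\section{Problem setup}
\subsection{Plant and Measurements}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
where $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, all $w_k\sim\mathcal N(0,Q)$ and all $v_k\sim\mathcal N(0,R)$ are mutually independent. Each input $u_k$ is a measurable function of $y_{0:k}$.

\subsection{Estimator}
The Kalman filter starts from $\hat x_0^-=\mu_0$, $P_0^-=\Sigma_0$ and runs
\begin{equation}\label{eq:filter}
\begin{aligned}
\nu_k&=y_k-C\hat x_k^-, & S_k&=CP_k^-C^\top+R,\\
\hat x_k&=\hat x_k^-+L_k\nu_k, & L_k&=P_k^-C^\top S_k^{-1},\\
\hat x_{k+1}^-&=A\hat x_k+Bu_k, & P_k&=(I-L_kC)P_k^-,
\end{aligned}
\end{equation}
with $P_{k+1}^-=AP_kA^\top+Q$. As in \cite{joa}, the inverses are taken to exist. Put $e_k=x_k-\hat x_k$ and $n_k=L_{k+1}\nu_{k+1}$. The estimate then obeys
\begin{equation}\label{eq:estimate}
\hat x_{k+1}=A\hat x_k+Bu_k+n_k .
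\end{equation}

\subsection{Constraints}
For a polytope $\cU$, a polyhedron $\cX$ and $p_x\in(0,1)$, the design goals are $u_k\in\cU$ and $\mathbb P(x_k\in\cX)\ge1-p_x$.

\subsection{MPC Problem}
Fix a horizon $N\ge1$ and a gain $K$, and let $\Acl=A+BK$. Given a point $x$, the controller of \cite{joa} minimizes a cost over the sequences $c_{0:N-1}$ that satisfy
\begin{equation}\label{eq:mpc}
\begin{aligned}
&\bar x_0=x,\qquad \bar x_{i+1}=A\bar x_i+Bc_i,\\
&\bar x_i\in\bar\cX_{\mathrm{RF},i},\quad c_i\in\bar\cU_{\mathrm{RF},i},\quad i=0,\dots,N-1,\\
&\bar x_N\in\bar\cX_{f,\mathrm{RF}}.
\end{aligned}
\end{equation}
The sets are defined in Section~\ref{sec:tight}. The MPC is \emph{feasible at time $k$} if \eqref{eq:mpc} has a solution for $x=\hat x_k$. In that case it applies $u_k=c_0$. We allow any solution here, so the cost will play no role. At an infeasible time, any measurable function of $y_{0:k}$ may be applied.

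\section{Uniformly Bounded Confidence Sets}
The tightening is based on the distributions of $e_k$ and $n_k$. These are given by the innovations property of the Kalman filter \cite{anderson}.

\begin{lemma}\label{lem:filter}
Whatever the control law, $e_k\sim\mathcal N(0,P_k)$ and $n_k\sim\mathcal N(0,\Phi_k)$ with $\Phi_k=P_{k+1}^--P_{k+1}$, and each is independent of $y_{0:k}$.
\end{lemma}
\begin{proof}
The standard argument is in Appendix~A.
\end{proof}

\begin{definition}[\cite{joa}]\label{def:conf}
A Borel set is a \emph{uniformly bounded confidence set} of level $1-p$ for a sequence $r_k$ if, for each $k$, it contains $r_k$ with probability at least $1-p$.
\end{definition}

Let $\cE^e$ be such a set of level $1-p_x$ for $e_k$, and let $\cE$ be one of level $1-p_f$ for $n_k$. Appendix~B verifies that the polytopes used in \cite{joa} qualify. If the bounds are available only over a finite task, the statements below hold over that task.

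\section{Constraint tightening}\label{sec:tight}
\subsection{State and input constraints}
Let $\hX=\cX\ominus\cE^e$ and
\begin{equation}\label{eq:D}
\cD_0=\{0\},\qquad \cD_{i+1}=\Acl\cD_i\oplus\cE,
\end{equation}
so that $\cD_i=\bigoplus_{q=0}^{i-1}\Acl^q\cE$. The stage constraints of \cite{joa} are
\begin{equation}\label{eq:stage}
\bar\cX_{\mathrm{RF},i}=\hX\ominus\cD_i,\qquad
\bar\cU_{\mathrm{RF},i}=\cU\ominus K\cD_i .
\end{equation}

\subsection{Terminal set}
The terminal constraint is
\begin{equation}\label{eq:termset}
\bar\cX_{f,\mathrm{RF}}=\hX_f\ominus\cD_N,
\end{equation}
where $\hX_f$ is a robust positive invariant set of the constrained system \eqref{eq:estimate} under $u=K\hat x$. That is,
\begin{equation}\label{eq:terminal}
\hX_f\subseteq\hX,\quad K\hX_f\subseteq\cU,\quad \Acl\hX_f\oplus\cE\subseteq\hX_f .
\end{equation}

\begin{remark}
The inclusion $K\hX_f\subseteq\cU$ is not displayed among the hypotheses of \cite{joa}, but it is used in the third line of (30) there. Appendix~C shows that the theorem is false without it.
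\end{remark}

\subsection{Tightening as a composition}
For an input offset $d$ and a set of states $\cS$, define
\begin{equation}\label{eq:pre}
\begin{split}
\Pre_d(\cS)=\{x\in\hX:\ &Kx+d\in\cU,\\
&\Acl x+Bd+\cE\subseteq\cS\}.
\end{split}
\end{equation}
These are the admissible states from which the input $Kx+d$ is admissible and leads into $\cS$ for every disturbance in $\cE$. Enlarging $\cS$ can only enlarge $\Pre_d(\cS)$. The three conditions \eqref{eq:terminal} together say exactly that
\begin{equation}\label{eq:one}
\hX_f\subseteq\Pre_0(\hX_f).
\end{equation}

For a given $\bar x_0=x$, the relation $c_i=K\bar x_i+d_i$ lets either of the sequences $c_{0:N-1}$ and $d_{0:N-1}$ determine the other, stage by stage. We may therefore describe a plan by its offsets.

\begin{lemma}\label{lem:comp}
The plan with offsets $d_{0:N-1}$ satisfies \eqref{eq:mpc} if and only if
\[
x\in\Pre_{d_0}\Pre_{d_1}\cdots\Pre_{d_{N-1}}(\hX_f).
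\]
\end{lemma}
\begin{proof}
Substitute the points of $\bar x_i+\cD_i$ into \eqref{eq:pre}. Since $K\bar x_i+d_i=c_i$ and $\Acl\bar x_i+Bd_i=\bar x_{i+1}$, the recursion \eqref{eq:D} gives, for every $\cS$,
\[
\bar x_i+\cD_i\subseteq\Pre_{d_i}(\cS)\iff
\begin{cases}
\bar x_i+\cD_i\subseteq\hX,\\
c_i+K\cD_i\subseteq\cU,\\
\bar x_{i+1}+\cD_{i+1}\subseteq\cS.
\end{cases}
\]
Start from $\bar x_0+\cD_0=\{x\}$ and apply this for $i=0,\dots,N-1$. Each application removes one map and yields the two constraints of stage $i$. What remains is $\bar x_N+\cD_N\subseteq\hX_f$, the terminal constraint.
\end{proof}

\section{Controller Properties}
\begin{theorem}\label{thm:main}
(Probabilistic recursive feasibility \cite{joa})
Let the plant \eqref{eq:plant} with filter \eqref{eq:filter} be controlled by the MPC \eqref{eq:mpc}, with sets given by \eqref{eq:D}--\eqref{eq:terminal} and $\cE$ a confidence set of level $1-p_f$ for $n_k$. If the MPC is feasible at time $k$, then with probability at least $1-p_f$, conditionally on $y_{0:k}$, it is feasible at time $k+1$.
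\end{theorem}
\begin{proof}
By Lemma~\ref{lem:filter}, $\mathbb P(n_k\in\cE\mid y_{0:k})=\mathbb P(n_k\in\cE)\ge1-p_f$. Suppose that $n_k\in\cE$, and let $d_{0:N-1}$ be the offsets of the plan chosen at time $k$. Lemma~\ref{lem:comp} gives $\hat x_k\in\Pre_{d_0}\cdots\Pre_{d_{N-1}}(\hX_f)$. Since $\hat x_{k+1}=\Acl\hat x_k+Bd_0+n_k$,
\begin{align*}
\hat x_{k+1}&\in\Pre_{d_1}\cdots\Pre_{d_{N-1}}(\hX_f)\\
&\subseteq\Pre_{d_1}\cdots\Pre_{d_{N-1}}\Pre_0(\hX_f),
\end{align*}
first by \eqref{eq:pre}, then by \eqref{eq:one} and monotonicity. By Lemma~\ref{lem:comp}, the MPC is feasible at time $k+1$.
\end{proof}

The argument covers every $N\ge1$. It does not use optimality of the plan, convexity of the sets or stability of $\Acl$. The other two guarantees of \cite{joa} follow at once.

\begin{corollary}
(Constraint satisfaction and task completion)
Under the hypotheses of Theorem~\ref{thm:main}, with $\cE^e$ of level $1-p_x$ for $e_k$:
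\begin{enumerate}
\item If the MPC is feasible at time $k$, then $u_k\in\cU$ and $\mathbb P(x_k\in\cX\mid y_{0:k})\ge1-p_x$.
\item If it is feasible at time $0$, then, conditionally on $y_0$, it is feasible at all times $0,\dots,T-1$ with probability at least $(1-p_f)^{T-1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Stage $0$ of \eqref{eq:mpc} gives $u_k\in\cU$ and $\hat x_k+\cE^e\subseteq\cX$. Since $e_k$ is independent of $y_{0:k}$, the first claim follows. For the second, the proof of Theorem~\ref{thm:main} shows that $n_0,\dots,n_{T-2}\in\cE$ suffices. The vectors $n_{0:k-1}$ are functions of $y_{0:k}$, so $y_0,n_0,n_1,\dots$ are independent by Lemma~\ref{lem:filter}, and the probabilities multiply.
\end{proof}

\section{Comparison with Earlier Proofs}
The solution obtained at time $k+1$ is the familiar one, with offsets $(d_1,\dots,d_{N-1},0)$. The saving lies in showing that it is feasible.

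\emph{Shifted plans} \cite{chisci,richards,parsi,joa}. These proofs express the new predicted states and inputs through the old ones and the realized disturbance. They absorb the correction at the interior stages by comparing consecutive tightenings, and then treat the end of the horizon separately. Our proof has none of these steps. The realized disturbance is used for one transition and is never propagated. The three arguments (30)--(32) of \cite{joa} are replaced by \eqref{eq:one}, which only restates the hypothesis.

\emph{Shifted tubes and policies} \cite{langson,goulart,steffen}. These are the closest arguments. To apply them to \eqref{eq:mpc}, one first translates the tightened constraints into robust ones, a step comparable to Lemma~\ref{lem:comp}. One must still build the shifted tube or policy and check its inherited stages, its new stage and its terminal condition. In the composed form all constraints are inside the maps, and monotonicity does this checking.

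\emph{Lifted invariant sets} \cite{kouvaritakis}. Here the feasible pairs of a state and an offset sequence are identified with the maximal robust invariant set of an augmented system. This fits the maximal choice of terminal set, whereas Theorem~\ref{thm:main} allows any set satisfying \eqref{eq:terminal}. We need neither the augmented system nor maximality.

\emph{Dynamic programming} \cite{bertsekas,mayne2000,kerrigan}. The classical one-step map is $\cS\mapsto\bigcup_d\Pre_d(\cS)$. Iterating it takes a union at every stage, while by Lemma~\ref{lem:comp} the feasible set of \eqref{eq:mpc} takes one union after composing. The two sets can differ. Let $A=\tfrac12$, $B=1$, $K=-1$, $\hX=\mathbb R$, $\cE=[-1,1]$, $\cU=\hX_f=[-2,2]$ and $N=2$. The classical iterates are $[-6,6]$ and $[-14,14]$. Problem \eqref{eq:mpc} asks for $|c_0|\le2$, $|c_1|\le1$ and $|x/4+c_0/2+c_1|\le\tfrac12$, so its feasible set is $[-10,10]$. Invariance of the classical set therefore does not give Theorem~\ref{thm:main}.

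\section{CONCLUSIONS}
With the input offsets held fixed, the tightened constraints of \cite{joa} are a composition of monotone one-step maps, and the terminal conditions are a single inclusion for one such map. These two facts give recursive feasibility whenever the filter correction lies in its confidence set. Independence of the innovations turns this into the bound $1-p_f$.

\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:filter}}
Let $e_k^-=x_k-\hat x_k^-$. Then $e_0^-=x_0-\mu_0$ and
\[
\nu_k=Ce_k^-+v_k,\quad e_k=e_k^--L_k\nu_k,\quad e_{k+1}^-=Ae_k+w_k .
\]
The inputs do not appear, so all these vectors are centered and jointly Gaussian.

Assume that $e_k^-$ has covariance $P_k^-$ and is uncorrelated with $\nu_{0:k-1}$, which is true for $k=0$. Since $v_k$ is independent of $(e_k^-,\nu_{0:k-1})$, the vector $\nu_k$ has covariance $S_k$ and is uncorrelated with $\nu_{0:k-1}$. Moreover,
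\[
\mathbb E[e_k\nu_k^\top]=P_k^-C^\top-L_kS_k=0 .
\]
Hence $e_k$ is uncorrelated with $\nu_{0:k}$ and has covariance $P_k^--L_kS_kL_k^\top=P_k$. Since $w_k$ is independent of $(e_k,\nu_{0:k})$, the assumption holds at $k+1$.

Thus $e_k$ and $n_k=L_{k+1}\nu_{k+1}$ have the stated laws. Being uncorrelated with $\nu_{0:k}$ and jointly Gaussian with it, each is independent of it. Finally, $y_j=C\hat x_j^-+\nu_j$ and \eqref{eq:filter} show by induction that $y_{0:k}$ is a measurable function of $\nu_{0:k}$.

\subsection*{B. Polytopic confidence sets}
Theorem~\ref{thm:main} uses only Definition~\ref{def:conf}. For completeness we check the construction of \cite{joa}. Let $r_k\sim\mathcal N(0,\Sigma_k)$ with $\Sigma_k\preccurlyeq\Sigma$. Take row vectors $h_m$ and levels $p_m\in(0,\tfrac12)$ whose sum over all rows is $p$. With $\mathrm{cdf}$ the standard normal distribution function, consider the inequalities
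\[
h_mr\le\mathrm{cdf}^{-1}(1-p_m)\sqrt{h_m\Sigma h_m^\top}.
\]
The variance of $h_mr_k$ is at most $h_m\Sigma h_m^\top$, so $r_k$ violates the $m$th inequality with probability at most $p_m$. By the union bound it satisfies all of them with probability at least $1-p$.

Over a finite task, any common upper bound $\Sigma$ will do. For all times, suppose that $\Sigma_0\preccurlyeq P_\infty$, where $P_\infty$ is a fixed point of the Riccati map $P_k^-\mapsto P_{k+1}^-$. This map is monotone, because $(I-LC)P(I-LC)^\top+LRL^\top$ is monotone in $P$ and is minimized by the Kalman gain. So $P_k^-\preccurlyeq P_\infty$ for every $k$, and $P_\infty$ bounds both $P_k$ and $\Phi_k$. If $A$ is invertible, $AP_kA^\top+Q\preccurlyeq P_\infty$ also gives $P_k\preccurlyeq A^{-1}(P_\infty-Q)A^{-\top}$.

\subsection*{C. The terminal input condition}
Take $A=2$, $B=C=1$, $K=-2$, $N=1$, $\cU=\cE=[-1,1]$ and $\hX=\hX_f=[-10,10]$. Let $p_f<\tfrac12$, and choose positive variances small enough that $\cE$ has level $1-p_f$. Only the middle condition of \eqref{eq:terminal} fails. Problem \eqref{eq:mpc} is feasible exactly when $|x|\le5$. If $\hat x_0\in(4,5]$, then $\hat x_1>6$ for all $u_0\in\cU$ and $n_0\in\cE$. Feasibility is then retained with probability at most $p_f<1-p_f$.

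\end{document}
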